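\documentclass[10pt, technote, onecolumn]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Memory and Soundness of Prescheduled Window Detectors with Side Initial State Information under Bounded Sensor Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Kar, and Moura showed that, for a noiseless observable plant with $n$ states and side initial state information, testing windows of $n+1$ outputs is as good as testing the whole history. This note bounds how much of that guarantee survives bounded sensor noise. The detector stores at most $M$ past scalar readings, on any schedule fixed in advance from the model, and tests only these and the current reading. It is $\kappa$-sound if, at every horizon, its silence implies that the history fits the attack-free plant within $\kappa$ times the noise bound. Let $d$ be the dimension that the side information leaves undetermined. In the worst case over plants, a finite $\kappa$ is attainable exactly when $M\ge d$. At $M=d$, the best $\kappa$ lies between $2^d-1$ and $39^d\,d!$, and it remains superpolynomial for $M=d+o(d/\log d)$. It is polynomial in $d$ for $M=\lfloor\gamma d\rfloor$ with any fixed $\gamma>4$, and no finite $M$ brings it below $d$.
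\end{abstract}

\section{Introduction}
An attack detector for a cyber-physical system runs for a long time and can store only part of what it sees. It therefore needs a guarantee that tests on the stored data certify the entire output history. Building on~\cite{Pasqualetti}, Chen, Kar, and Moura~\cite[Theorem 4]{CKM} gave such a guarantee for a noiseless observable plant with $n$ states, when the detector knows a linear function $\Omega x(0)$ of the initial state. Their detector tests a sliding window of $n+1$ outputs. It is \emph{sound}: it catches every attack that any detector without false alarms can catch.

Sensor noise breaks this guarantee, because an attack can stay within the noise tolerance of each window while it drifts arbitrarily far. A window need not consist of the latest readings, however, and one old reading can expose a drift. We ask how sound a windowed detector can be when it makes the best choice of readings to keep.

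Windows of consecutive outputs underlie parity space methods~\cite{ChowWillsky}. References~\cite{Tunga} and~\cite{Penacho} study the effect of their length under Gaussian noise, and their weakness against slow injections is well known (see, e.g.,~\cite{Zhang}). For bounded noise, set membership estimators limit their memory by outer approximation~\cite{VicinoZappa} or by selecting constraints~\cite{Casini}, and~\cite{Baranowski} studies the placement of samples for worst-case state reconstruction. The closest guarantees that we know come from streaming geometry. Kernels~\cite{AHV, Chan} approximate the best uniform fit of a $d$-parameter linear model with memory independent of the horizon but exponential in $d$. Woodruff and Yasuda~\cite{WY} keep $O(d\log(T\chi))$ of $T$ real rows and lose a factor $O(\sqrt{d\log(T\chi)})$, where $\chi$ is an online condition number. For an unstable plant, $\log\chi$ can grow linearly in $T$. These streaming algorithms may select readings by their values and do not know the future rows. Our setting differs in both respects: as in~\cite{CKM}, the detector knows the model, and its windows do not depend on the data. We know of no earlier lower bound for arbitrary windows of this kind, or upper bound that depends on neither the plant nor the horizon.

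We prove three results, in terms of the dimension $d$ of the null space of $\Omega$. First, we construct plants on which every schedule that stores $d+r$ readings loses essentially a factor $(r+1)(2^{d/(r+1)}-1)$ in noise tolerance. A version without side information shows that windows of $n+1$ readings, the length used in~\cite{CKM}, can lose a factor exponential in $n$ wherever they are placed. Second, every plant has a schedule that stores $d$ readings and loses at most $39^d\,d!$. This matches the lower bound up to a logarithmic factor in the exponent. Third, every plant has a schedule that stores $O(d)$ readings and loses only a polynomial in $d$. The schedules are designed offline from the model. We prove that they exist and do not address the cost of computing them.

Section~\ref{sect: background} sets up the problem, Section~\ref{sect: results} states the theorems, and Section~\ref{sect: proofs} proves them. Section~\ref{sect: example} works through a vehicle example, and Section~\ref{sect: conclusion} lists what remains open.

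\section{Background}\label{sect: background}

\subsection{System Model}
We add sensor noise to the model of~\cite{CKM}:
\begin{equation}
x(k+1)=Ax(k)+Ba(k),\qquad y(k)=Cx(k)+Da(k)+v(k),\qquad y_\Omega=\Omega x(0).
\end{equation}
Here $x(k)\in\mathbb{R}^n$, $y(k)\in\mathbb{R}^p$, $a(k)$ is the attack, and $\|v(k)\|_\infty\le\epsilon$. There is no process noise.

\begin{assumption}\label{a: model}
The pair $(A,C)$ is observable, and the null space $\mathcal{N}(\Omega)$ has dimension $d\ge1$. The detector knows $A$, $C$, $\Omega$, $\epsilon$, and the exact value of $y_\Omega$, but not $B$ or $D$.
\end{assumption}

A \emph{plant} is a triple $(A,C,\Omega)$ that satisfies Assumption~\ref{a: model}. Let the columns of $V$ be a basis of $\mathcal{N}(\Omega)$, and let $\bar x$ solve $\Omega\bar x=y_\Omega$. List the rows of $CV, CAV, CA^2V,\dots$ as $c_0,c_1,\ldots\in\mathbb{R}^{1\times d}$. List the entries of the vectors $y(k)-CA^k\bar x$ in the same order as $z_0,z_1,\dots$, and call them \emph{readings}. From now on, time counts scalar readings, and intervals are sets of integers.

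The \emph{misfit} of a finite set $J$ of readings is
\begin{equation}
\delta(J)=\min_{\theta\in\mathbb{R}^d}\ \max_{k\in J}|z_k-c_k\theta|.
\end{equation}
The readings in $J$ could have occurred without an attack if and only if $\delta(J)\le\epsilon$. For $u\in\mathbb{R}^d$ and a finite index set $Q$, we use the seminorms
\begin{equation}
\|u\|_t=\max_{k\le t}|c_ku|,\qquad |u|_Q=\Big(\sum_{k\in Q}(c_ku)^2\Big)^{1/2}.
\end{equation}

\subsection{Windowed Detection: Preliminaries}\label{sect: prelim}
\begin{definition}[Schedule]
A schedule with memory $M$ is a sequence of stored sets $S_0,S_1,\dots$ such that
\[
S_t\subseteq W_t:=S_{t-1}\cup\{t\},\qquad |S_t|\le M,\qquad S_{-1}=\emptyset.
\]
It may depend on the plant but not on the readings. We call $W_t$ the window at time $t$.
\end{definition}

Only stored readings count toward $M$. The decision at time $t$ depends on $t$, $y_\Omega$, and the readings in $W_t$. To avoid false alarms, the detector must stay silent when $\delta(W_t)\le\epsilon$. The best detector for a given schedule therefore raises an alarm exactly when $\delta(W_t)>\epsilon$.

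\begin{definition}[$\kappa$-Sound Schedule]
A schedule is $\kappa$-sound if, for all readings and all $T\ge0$,
\begin{equation}\label{eqn: sound}
\delta([0,T])\le\kappa\max_{t\le T}\delta(W_t).
\end{equation}
\end{definition}

As in~\cite{CKM}, we quantify over all readings, since an attacker with $D=I$ can produce any of them. By homogeneity,~\eqref{eqn: sound} says that $\delta([0,T])\le\kappa$ whenever $\delta(W_t)\le1$ for all $t\le T$. While a $\kappa$-sound detector is silent, the attack's contribution to the output is within $(\kappa+1)\epsilon$ of a free response from $\mathcal{N}(\Omega)$. For $\epsilon=0$, this is the undetectability condition of~\cite[Theorem 1]{CKM}.

Two elementary observations frame the problem. First, a sliding window need not be $\kappa$-sound for any finite $\kappa$, whatever its length $l$. For a chain of $n$ integrators with $\Omega=0$, the free responses are the polynomials of degree less than $n$. Take $z_k=k^n$. Since $k^n-(k-t)^n$ is a free response, $\delta(W_t)\le l^n$. The $n$th difference with step $\lfloor T/n\rfloor$ gives $\delta([0,T])\ge 2^{-n}n!\,\lfloor T/n\rfloor^n$, which is unbounded.

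Second, if $A$ is invertible, no schedule with memory $M<d$ is $\kappa$-sound for a finite $\kappa$. Choose $t$ so that $c_0,\dots,c_t$ have rank $d$, and choose $u\ne0$ with $c_ku=0$ for all $k\in S_t$. Set $z_k=0$ for $k\le t$ and $z_k=c_ku$ for $k>t$. Every window is fitted exactly, by $0$ or by $u$. By observability and invertibility, some later $z_k$ is nonzero, so the history eventually has positive misfit.

\subsection{Problem Statement}
Let $\kappa^*(d,M)$ be the infimum of all $\kappa$ such that every plant with $\dim\mathcal{N}(\Omega)=d$ has a $\kappa$-sound schedule with memory $M$. The numbers of states and sensors are unrestricted. We ask 1) how large $\kappa^*(d,M)$ must be; 2) whether it is finite at $M=d$; and 3) how much memory makes it polynomial in $d$.

\section{Main Results}\label{sect: results}

\subsection{A Lower Bound for All Schedules}
\begin{theorem}[Limit on Soundness]\label{thm: lower}
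Let $h\ge1$, $0\le q\le h$, and $r\ge0$ be integers, let $d=2h-q$, and let
\[
0<\kappa<\max\left\{h,\ (r+1)\left(2^{h/(r+1)}-1\right)\right\}.
\]
There is a single-output plant with $n=2h$ states, whose side information reveals $q$ coordinates of $x(0)$, for which no schedule with memory $d+r$ is $\kappa$-sound.
\end{theorem}

The plant is a bank of $h$ slightly unstable oscillators with widely separated time scales. For $q=r=0$, windows hold up to $n+1$ readings, and the bound is $2^{n/2}-1$. For $q=h$, one coordinate of each oscillator is known, and $h=d$.

\subsection{Detection With Minimal Memory}
\begin{theorem}[Schedules With Memory $d$]\label{thm: minimal}
Every plant has a schedule with memory $d$ that is $(39^d\,d!)$-sound.
\end{theorem}

Thus windows of $n+1-\operatorname{rank}\Omega$ scalar readings suffice for a guarantee that does not degrade with time. By Theorem~\ref{thm: lower}, its exponential dependence on $d$ cannot be avoided.

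\subsection{Detection With Linear Memory}
\begin{theorem}[Schedules With Linear Memory]\label{thm: linear}
For every integer $m>2d$, every plant has a schedule with memory $2m-2$ that is $\kappa$-sound with
\[
\kappa=48\,\lceil\log_2 2m\rceil\; m^{3/2}\,(3m)^{6d/(m-2d)}.
\]
\end{theorem}

We combine the second observation of Section~\ref{sect: prelim} with the three theorems, taking $q=h=d$ in Theorem~\ref{thm: lower} and $m=\lfloor\gamma d/2\rfloor+1$ in Theorem~\ref{thm: linear}.

\begin{corollary}[Memory Versus Soundness]
\leavevmode
\begin{enumerate}
\item If $M<d$, then $\kappa^*(d,M)=\infty$.
\item $2^d-1\le\kappa^*(d,d)\le39^d\,d!$.
\item $\kappa^*(d,d+r)\ge(r+1)(2^{d/(r+1)}-1)$, which is superpolynomial in $d$ if $r=o(d/\log d)$.
\item For fixed $\gamma>4$, $\kappa^*(d,\lfloor\gamma d\rfloor)=O\big(d^{\,3/2+12/(\gamma-4)}\log d\big)$ as $d\to\infty$.
\item $\kappa^*(d,M)\ge d$ for every finite $M$.
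\end{enumerate}
\end{corollary}

\section{Proof of Main Results}\label{sect: proofs}

\subsection{Proof of Theorem~\ref{thm: lower}}
To prevent a drift in a slow mode, the detector must hold some reading for a long time. Meanwhile the faster modes grow, so that reading says almost nothing about them. The long-lived readings therefore form a triangular system. We find a time at which errors double from each row of this system to the next, as in Wilkinson's example for Gaussian elimination~\cite{Wilkinson}.

The \emph{lifetime} of reading $k$ is $L_k=\{t:k\in W_t\}$, an interval that starts at $k$. Given an integer $N\ge10$, call a finite interval $I$ \emph{quiet} if every lifetime either contains $I$ or meets it in at most $|I|/N$ points.

\begin{lemma}\label{lem: quiet}
For a schedule with memory $M$, every nonempty finite interval $J$ contains a quiet interval $I$ with $|I|\ge|J|/N^{M+1}$.
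\end{lemma}
\begin{proof}
Start with $I=J$. If a lifetime $L_k$ violates the condition, replace $I$ by $I\cap L_k$. This shrinks $I$ by a factor of at most $N$ and increases the number of lifetimes that contain $I$. That number never exceeds $M+1$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm: lower})]
\textit{(The plant)} Let $M=d+r$ and $R=N^{M+3}$. For $j=1,\dots,h$, define a period $P_j=R^{2(h-j)+1}$, a frequency $\omega_j=2\pi/P_j$, and a growth time $G_j=RP_j$. Then $P_j=RG_{j+1}$ for $j<h$. Let $A$ be block diagonal with blocks
\[
e^{1/G_j}\begin{bmatrix}\cos\omega_j&\sin\omega_j\\-\sin\omega_j&\cos\omega_j\end{bmatrix},
\]
let $C=[1\ 0\ 1\ 0\ \cdots\ 1\ 0]$, and let $\Omega$ reveal the second coordinate of each of the first $q$ blocks. Each block is observable and the eigenvalues are distinct, so $(A,C)$ is observable.

The row $c_k$ splits into blocks $c_k^j$ of size $d_j$, where $d_j=1$ for $j\le q$ and $d_j=2$ otherwise. Rescaling a block of $\theta$ changes no misfit. For integers $a_j$ chosen below, we may therefore take
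\begin{equation}\label{eqn: rows}
c_k^j=e^{(k-a_j)/G_j}\,[\cos\omega_jk\ \ \sin\omega_jk],
\end{equation}
with the sine omitted when $d_j=1$.

Suppose that, for infinitely many $N$, this plant has a $\kappa$-sound schedule with memory $M$. We let $N\to\infty$ through these values, passing to subsequences as needed. All $o(1)$ terms are uniform in the time indices.

\textit{(Choice of a time)} Put $J_1=[0,G_1/N)$, and do the following for $j=1,\dots,h$. Given $J_j$ with $|J_j|=G_j/N$, Lemma~\ref{lem: quiet} provides a quiet interval $I_j\subseteq J_j$ with $|I_j|\ge NP_j$. Set $a_j=\min I_j$. Let $\mathcal{A}_j$ be the set of readings whose lifetimes contain $I_j$ but none of $I_1,\dots,I_{j-1}$.

Each $k\in\mathcal{A}_j$ has $k\le a_j$, so $\|c_k^j\|_2\le1$. Along a subsequence, $|\mathcal{A}_j|$ is constant and the rows $c_k^j$, $k\in\mathcal{A}_j$, taken in order of arrival, converge. Let $\Gamma_j$ be the matrix of their limits. Choose a unit vector $\sigma_j\in\mathbb{R}^{d_j}$ according to three cases.
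\begin{itemize}
\item Level $j$ is \emph{deficient} if $\operatorname{rank}\Gamma_j<d_j$. Choose $\sigma_j$ with $\Gamma_j\sigma_j=0$.
\item Level $j$ is \emph{exact} if $\Gamma_j$ is square and invertible. Choose $\sigma_j$ with $\Gamma_j\sigma_j=-\alpha_j\mathbf{1}$ and $\alpha_j>0$. The rows of $\Gamma_j$ have norm at most $1$, so $\alpha_j\le1$.
\item Otherwise $|\mathcal{A}_j|>d_j$, and level $j$ is \emph{redundant}. Choose any $\sigma_j$.
\end{itemize}
Pick $t_j\in[a_j+P_j,a_j+2P_j)$ at which the trigonometric factor in~\eqref{eqn: rows} is within $2\pi/P_j$ of $\sigma_j^\top$. Set $J_{j+1}=[t_j,t_j+G_{j+1}/N)$ if $j<h$, and $J_{h+1}=\{t_h\}$. Then $|J_{j+1}|\le P_j/R$, and $J_{j+1}$ lies in the first third of $I_j$.

These choices give
\begin{align}
c_k^j&=\sigma_j^\top+o(1)&&\text{if }k\in J_{j+1},\label{eqn: F1}\\
c_k^j&=o(1)&&\text{if }k\in\mathcal{A}_i\text{ and }i<j,\label{eqn: F2}\\
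c_k^i&=\sigma_i^\top+o(1)&&\text{if }k\in\mathcal{A}_j,\ i<j,\text{ and level $j$ is exact.}\label{eqn: F3}
\end{align}
For~\eqref{eqn: F1}, the amplitude on $J_{j+1}$ lies in $[1,e^{3/R}]$, and the phase moves by at most $2\pi/R$. For~\eqref{eqn: F2}, we have $a_j-k\ge a_j-a_{j-1}\ge P_{j-1}=RG_j$. For~\eqref{eqn: F3}, $c_k^j$ has a nonzero limit, so $0\le a_j-k=O(G_j)=o(P_i)$. Hence $c_k^i=c_{a_j}^i+o(1)$, and~\eqref{eqn: F1} applies because $a_j\in J_{i+1}$.

\textit{(Error growth)} Regard $\sigma_j$ as a vector of $\mathbb{R}^d$ supported on block $j$, and put $\sigma=\sum_j\sigma_j$. Starting from $w_0=0$ and writing $\mu_j=\sigma^\top w_j$, define
\[
\begin{array}{lll}
\lambda_j=\kappa+1,&w_j=\lambda_j\sigma_j&\text{at a deficient level},\\
\lambda_j=(1+\mu_{j-1})/\alpha_j,&w_j=w_{j-1}+\lambda_j\sigma_j&\text{at an exact level},\\
\lambda_j=1,&w_j=\lambda_j\sigma_j&\text{at a redundant level}.
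\end{array}
\]
These quantities do not depend on $N$. We have $\mu_j\ge0$ and $\lambda_j\ge1$, and $w_j$ is supported on blocks $1,\dots,j$. We claim that
\begin{equation}\label{eqn: small}
|c_kw_j|\le1+o(1)\qquad\text{for all }k\in\mathcal{A}_1\cup\dots\cup\mathcal{A}_j.
\end{equation}
At a deficient or redundant level, this follows from~\eqref{eqn: F2} and the choice of $\sigma_j$. At an exact level, it follows for $k\notin\mathcal{A}_j$ from~\eqref{eqn: F2} and induction. For $k\in\mathcal{A}_j$, equation~\eqref{eqn: F3} gives $c_kw_j\to\mu_{j-1}-\alpha_j\lambda_j=-1$.

We also claim that
\begin{equation}\label{eqn: large}
\lambda_1+\dots+\lambda_h>\kappa.
\end{equation}
This is clear if some level is deficient, so suppose none is. The sets $\mathcal{A}_j$ are disjoint, and all of them lie in $S_{a_h}$, because the corresponding lifetimes contain $I_h$. Since $|\mathcal{A}_j|\ge d_j$ and $M=\sum_jd_j+r$, at most $r$ levels are redundant. Split $1,\dots,h$ into at most $r+1$ runs, starting one at level $1$ and at each redundant level. At the start of a run, $\mu_j=\lambda_j\ge1$. Within the run, $\mu_j=\mu_{j-1}+\lambda_j\ge2\mu_{j-1}+1$. A run of length $l$ thus contributes at least $2^l-1$ to the sum. By convexity, allowing empty runs, the sum is at least $(r+1)(2^{h/(r+1)}-1)$. It is also at least $h$, which proves~\eqref{eqn: large}.

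\textit{(The attack)} Let $\xi_j=w_j+\sum_{i>j}\lambda_i\sigma_i$ and $\xi_{h+1}=0$. Then $\xi_j-\xi_{j+1}$ is supported on blocks $1,\dots,j$, and $\xi_1=\sum_j\lambda_j\sigma_j$. Let $\phi_j(t)$ equal $0$ up to the midpoint of $I_j$, equal $1$ from $\max I_j$ on, and be affine in between. Since $I_{j+1}$ precedes the midpoint of $I_j$, we have $0\le\phi_1\le\dots\le\phi_h\le1$. Define
\[
\theta(t)=\sum_{j=1}^h\phi_j(t)(\xi_j-\xi_{j+1}),\qquad z_k=c_k\theta(k).
\]
We show that $\theta(t)$ fits $W_t$ within $1+o(1)$. For $k\in W_t$,
\begin{equation}\label{eqn: residual}
c_k\theta(t)-z_k=\sum_{j=1}^h\big(\phi_j(t)-\phi_j(k)\big)\,c_k(\xi_j-\xi_{j+1}).
\end{equation}

Consider a term for which $L_k$ does not contain $I_j$. If $k>\max I_j$, it vanishes. Otherwise, blocks $1,\dots,j$ of $c_k$ have norm at most $e^{1/N}$. Also, $\phi_j$ varies by $O(1/N)$ on $[k,t]\subseteq L_k$, because $I_j$ is quiet. The term is therefore $o(1)$.

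If there are other terms, then $k\in\mathcal{A}_i$ for some $i$, and they are the terms with $j\ge i$. For these, $\phi_j(k)=0$. Their sum is $c_k$ applied to
\[
\phi_i(t)\,\xi_i+\sum_{j>i}\big(\phi_j(t)-\phi_{j-1}(t)\big)\xi_j,
\]
a convex combination of $0,\xi_i,\dots,\xi_h$. By~\eqref{eqn: F2} and~\eqref{eqn: small}, $|c_k\xi_j|\le1+o(1)$ for $j\ge i$. Thus~\eqref{eqn: residual} has modulus at most $1+o(1)$, and $\epsilon_N:=\sup_t\delta(W_t)\le1+o(1)$.

By $\kappa$-soundness, for each $T$, the set of $\theta$ that fit $[0,T]$ within $\kappa\epsilon_N$ is nonempty. These sets are nested, and they are compact for $T\ge n-1$, so some $\theta$ lies in all of them. For $k>\max I_1$, we have $z_k=c_k\xi_1$, so the free response $c_k(\theta-\xi_1)$ is bounded. The plant is observable and all its eigenvalues lie outside the unit circle. Hence $\theta=\xi_1$. Finally, $z_{t_h}=0$ and $t_h$ lies in every $J_{j+1}$, so~\eqref{eqn: F1} gives
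\[
\kappa(1+o(1))\ge|c_{t_h}\xi_1|=\lambda_1+\dots+\lambda_h+o(1).
\]
This contradicts~\eqref{eqn: large}. Every sufficiently large $N$ therefore gives a plant as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: minimal}}
This proof and the next apply to arbitrary sequences of rows. We use a variant of the maximum volume basis, also known as a barycentric spanner~\cite{AK}. Given rows $c_0,\dots,c_b$, not all zero, let $H\subseteq[0,b]$ index a basis of their span, and put $a=\min H$. Call $H$ \emph{good} if
\begin{enumerate}
\item some vector $f$ satisfies $c_af=1$ and $\|f\|_b\le2$; and
\item in the expansion of each $c_k$, $k\le b$, the coefficients on $H\setminus\{a\}$ have modulus at most $1$.
\end{enumerate}
If the rows span $\{0\}$, we call the empty set good. Suppose the rank is at most $d$. Applying $f$ to the expansion of $c_k$ bounds its coefficient on $c_a$ by $2d$. A good basis therefore satisfies
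\begin{equation}\label{eqn: spanner}
\|u\|_b\le3d\,\max_{k\in H}|c_ku|\qquad\text{for all }u.
\end{equation}

\begin{lemma}\label{lem: good}
Rows $c_0,\dots,c_b$, not all zero, have a good basis $H$ such that $|c_ku|\le\frac12\|u\|_b$ for all $u$ and all $k<\min H$.
\end{lemma}
\begin{proof}
Let $a$ be the least index for which a vector $f$ as in condition 1 exists. There is such an index: take $u$ with $\|u\|_b>0$ and a row that attains the maximum. Minimality of $a$ gives the stated inequality for $k<a$. Among the bases that contain $a$, let $H$ have maximum volume. Cramer's rule gives condition 2. For $s\in H\setminus\{a\}$, the coefficient of $c_s$ is then a functional as in condition 1, so $s>a$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm: minimal})]
Let $\kappa_d=39^d\,d!$. We prove the following by induction on $d$. For every finite list of rows of rank at most $d$ and every good basis $H$ of it, some $\kappa_d$-sound schedule with memory $d$ ends with stored set $H$. This suffices. Sound schedules restrict to sound schedules on shorter horizons, and each horizon has finitely many schedules, so K\"onig's lemma yields an infinite one.

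\underline{Base Case}: If the rank is $0$, storing nothing is $1$-sound.

\underline{Induction Step}: Assume the rank is positive. We cut the list into segments, working backward. The last segment runs from $\min H$ to the end of the list and has basis $H$. If the rows before the current segment are not all zero, apply Lemma~\ref{lem: good} to them. The preceding segment starts at the least element of the resulting basis.

In time order, this gives consecutive segments $[a_i,b_i]$, $i=1,2,\dots$, and good bases $H_i$ of $c_0,\dots,c_{b_i}$ with $\min H_i=a_i$. The rows before $a_1$ are zero. We store none of them and put $H_0=\emptyset$. If $i\ge2$ and segment $i$ is not the last, then
\begin{equation}\label{eqn: halving}
\|u\|_{b_{i-1}}\le\tfrac12\|u\|_{b_i}\qquad\text{for all }u.
\end{equation}

Fix a segment $i$, write $a=a_i$, and let $f$ be the vector of condition 1 for $H_i$. Form an inner list, indexed by $H_{i-1}\cup(a,b_i]$ in increasing order, with rows and readings
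\[
c'_k=c_k-(c_kf)c_a,\qquad z'_k=z_k-(c_kf)z_a.
\]
The kernel of the map $c\mapsto c-(cf)c_a$ is spanned by $c_a$. So the inner list has rank at most $d-1$, and $H_i\setminus\{a\}$ is a basis of it in which all coefficients have modulus at most $1$. This basis is good. The induction hypothesis gives an inner schedule with memory $d-1$ that ends with it.

For $t\in[a,b_i]$, let $S_t$ consist of $a$ and the inner stored set after all inner indices up to $t$ have been processed. The segment starts with window $W_a=H_{i-1}\cup\{a\}$ and ends with $S_{b_i}=H_i$. The segments thus join into a schedule with memory $d$.

Now suppose $\delta(W_t)\le1$ for all $t\le T$. The readings before $a_1$ have modulus at most $1$, so every $\theta$ fits them within $1$, and we may assume that $T$ lies in some segment $g$. Fix $i\le g$. Each inner window up to time $T$, together with $a$, lies in some $W_t$ with $t\le T$. A vector that fits $W_t$ within $1$ fits the inner window within $3$, since $|c_kf|\le2$. By induction, some $\theta'$ fits all inner readings up to time $T$ within $\mu=3\kappa_{d-1}$. Put $\theta_i=\theta'+(z_a-c_a\theta')f$. Then
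\[
z_a=c_a\theta_i,\qquad z_k-c_k\theta_i=z'_k-c'_k\theta'.
\]
So $\theta_i$ fits $H_{i-1}\cup[a_i,\min(b_i,T)]$ within $\mu$.

For $i<g$, both $\theta_i$ and $\theta_{i+1}$ fit $H_i$ within $\mu$, and~\eqref{eqn: spanner} gives $\|\theta_{i+1}-\theta_i\|_{b_i}\le6d\mu$. For $k\le T$ in segment $j$, inequality~\eqref{eqn: halving} now yields
\[
|z_k-c_k\theta_g|\le\mu+\sum_{i=j}^{g-1}2^{j-i}\,6d\mu\le(12d+1)\mu\le\kappa_d.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm: linear}}
We discard a reading once older stored readings account for it, up to a small remainder, at all future times. The rule uses two thresholds, and the gap between them bounds the memory. As in the leverage score analysis of~\cite{WY}, the count rests on a determinant. Let $\|F\|_*$ denote the sum of the singular values of $F$.

\begin{lemma}\label{lem: rank}
Let $m>2d$ and $\Lambda=(3m)^{3d/(m-2d)}$. Let $U$ be an $m\times m$ triangular matrix with unit diagonal and entries of modulus at most $8m^2\Lambda$. If $\|F\|_*\le m/\Lambda$, then $\operatorname{rank}(U+F)>d$.
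\end{lemma}
\begin{proof}
The singular values of $U$ have product $1$, and each is at most $8m^3\Lambda$. If $\operatorname{rank}(U+F)\le d$, Weyl's inequalities show that the smallest $m-d$ of them sum to at most $m/\Lambda$. The inequality of arithmetic and geometric means then gives the contradiction
\[
1\le(8m^3\Lambda)^d\left(\frac{m}{(m-d)\Lambda}\right)^{m-d}\le\frac{(8em^3)^d}{\Lambda^{m-2d}}=\left(\frac{8e}{27}\right)^d<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm: linear})]
\textit{(The schedule)} Take $\Lambda$ from Lemma~\ref{lem: rank}, and put
\[
\ell=\lceil\log_22m\rceil,\qquad\Delta=4\ell\Lambda^2,\qquad\eta=\frac1{4m},\qquad\eta'=\frac1{8m^2\Lambda}.
\]
We define release times $\tau_s\in[s,\infty]$ by recursion on $s$. For $t\ge s$, let $Q(s,t)=\{k<s:\tau_k>t\}$. Call $s$ \emph{tightly covered} at $t$ if
\begin{equation}\label{eqn: tight}
|c_su|\le\Lambda|u|_{Q(s,t)}+\eta'\|u\|_t\qquad\text{for all }u,
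\end{equation}
and \emph{loosely covered} at $t$ if
\begin{equation}\label{eqn: loose}
|c_su|\le\Delta|u|_{Q(s,t)}+\eta\|u\|_t\qquad\text{for all }u.
\end{equation}
Let $\tau_s$ be the least $t\ge s$ such that $s$ is tightly covered at $t$ and loosely covered at every $t'\ge t$. If there is no such $t$, let $\tau_s=\infty$. The sets $S_t=\{s\le t:\tau_s>t\}$ form a schedule.

\textit{(Memory)} Suppose $|S_t|\ge2m-1$. Each $s\in S_t$ either is not tightly covered at $t$, or is not loosely covered at some time $t_s\ge t$. Among the $2m-1$ earliest elements of $S_t$, some set $X$ of $m$ elements shares one of these properties. In each case, we contradict Lemma~\ref{lem: rank} with a matrix indexed by $X\times X$.

\underline{Case 1}: No $s\in X$ is tightly covered at $t$. Normalizing a vector that violates~\eqref{eqn: tight}, we obtain $u_s$ with
\[
c_su_s=1,\qquad|u_s|_{Q(s,t)}\le1/\Lambda,\qquad\|u_s\|_t\le8m^2\Lambda.
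\]
The matrix $Z_{is}=c_iu_s$ has rank at most $d$. Let $F$ consist of its entries with $i<s$, and let $U=Z-F$. Every such $i$ lies in $Q(s,t)$, so each column of $F$ has Euclidean norm at most $1/\Lambda$. Hence $\|F\|_*\le m/\Lambda$. The matrix $U$ is as in Lemma~\ref{lem: rank}, a contradiction.

\underline{Case 2}: Each $s\in X$ is not loosely covered at some $t_s\ge t$. Then $\tau_s>t_s$, and there is $u_s$ with
\[
c_su_s=1,\qquad|u_s|_{Q(s,t_s)}\le1/\Delta,\qquad\|u_s\|_{t_s}\le4m.
\]
Let $g_s$ be the vector with entries $g_s(k)=c_ku_s$ for $k\in Q(s,t_s)$, and zero otherwise. Then $\|g_s\|_2\le1/\Delta$.

Let $i\in X$. If $\tau_i<\infty$, then $i$ is tightly covered at $\tau_i$. The right side of~\eqref{eqn: tight} is the support function of a sum of two compact convex sets, and $c_i$ lies in that sum. Therefore
\[
c_i=\sum_{k\in Q(i,\tau_i)}\zeta_kc_k+\tilde c_i,\qquad\|\zeta\|_2\le\Lambda,\qquad|\tilde c_iu|\le\eta'\|u\|_{\tau_i}\ \text{ for all }u.
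\]
If $\tau_i=\infty$, put $\tilde c_i=c_i$ and $Q(i,\infty)=\emptyset$. In both situations, $\tilde c_i=\sum_k\beta_i(k)c_k$, where $\beta_i$ is supported on $\{i\}\cup Q(i,\tau_i)$, $\beta_i(i)=1$, and $\|\beta_i\|_2\le2\Lambda$.

The matrix $Z_{is}=\tilde c_iu_s$ has rank at most $d$. Define
\[
F'_{is}=\begin{cases}\langle\beta_i,g_s\rangle,&\tau_i>t_s,\\0,&\text{otherwise},\end{cases}
\qquad
F''_{is}=\begin{cases}Z_{is},&i<s\text{ and }\tau_i\le t_s,\\0,&\text{otherwise},\end{cases}
\]
and $U=Z-F'-F''$. If $i\le s$ and $\tau_i>t_s$, every index other than $s$ in the support of $\beta_i$ lies in $Q(s,t_s)$. It follows that $U_{is}=0$ for all $i<s$ and that $U_{ss}=c_su_s=1$. For $i>s$, the entry $U_{is}$ is a sum of some of the terms $\beta_i(k)c_ku_s$. The support of $\beta_i$ lies in $S_t\cap[0,i]$, which has fewer than $2m$ elements. Thus
\[
|U_{is}|\le\sqrt{2m}\cdot2\Lambda\cdot4m\le8m^2\Lambda.
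\]

Each nonzero entry of $F''$ has modulus at most $\eta'\|u_s\|_{\tau_i}\le\eta'\|u_s\|_{t_s}\le1/(2m\Lambda)$. Summing over the entries gives $\|F''\|_*\le m/(2\Lambda)$.

For $F'$, we use the standard dyadic bound for triangular truncation (cf.~\cite{KP}). Sort the $2m$ numbers $\tau_i$ and $t_s$, placing each $\tau_i$ before any equal $t_s$, and label them in order by distinct $\ell$-bit integers. Then $\tau_i>t_s$ exactly when the label of $\tau_i$ has a $1$ at the most significant bit where the two labels differ. For a fixed position of that bit, these pairs $(i,s)$ form rectangles $X'\times X''$, one for each common prefix. The rectangles have disjoint row sets and disjoint column sets.

On one rectangle, $F'$ is a product of two matrices with Frobenius norms at most $2\Lambda\sqrt{|X'|}$ and $\sqrt{|X''|}/\Delta$. Its norm $\|\cdot\|_*$ is at most the product of these numbers. By the Cauchy--Schwarz inequality, each bit position contributes at most $2m\Lambda/\Delta$. So $\|F'\|_*\le2m\ell\Lambda/\Delta=m/(2\Lambda)$. Lemma~\ref{lem: rank} with $F=F'+F''$ again gives a contradiction. Hence $|S_t|\le2m-2$ for all $t$.

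\textit{(Soundness)} For all $a\le t$ and all $u$,
\begin{equation}\label{eqn: pair}
\|u\|_a\le\Delta|u|_{S_t\cap[0,a]}+\eta\|u\|_t.
\end{equation}
Indeed, each $s\le a$ either lies in $S_t$, or has $\tau_s\le t$ and satisfies~\eqref{eqn: loose}.

Suppose that, for each $t\le T$, a vector $\theta_t$ fits $W_t$ within $1$. Put
\[
\Gamma=\max_{a\le b\le T}\|\theta_b-\theta_a\|_a.
\]
Fix $a<b\le T$. For $t\ge a$, the set $S_t\cap[0,a]$ can only shrink, so it takes fewer than $2m$ values. Choose $a=b_0<b_1<\dots<b_g=b$, with $g<2m$, such that this set has a constant value $Q_j$ on each $[b_j,b_{j+1})$. Then $Q_j\subseteq S_{b_j}\subseteq W_{b_j}$ and $Q_j\subseteq S_{b_{j+1}-1}\subseteq W_{b_{j+1}}$. The increment $u=\theta_{b_{j+1}}-\theta_{b_j}$ therefore satisfies $|u|_{Q_j}\le2\sqrt{2m}$. It also satisfies $\|u\|_{b_j}\le\Gamma$, by the definition of $\Gamma$.

Apply~\eqref{eqn: pair} at $t=b_j$ to each increment, sum over $j$, and maximize over $a$ and $b$. This gives
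\[
\Gamma\le2m\left(2\sqrt{2m}\,\Delta+\frac{\Gamma}{4m}\right),
\]
so $\Gamma\le8\sqrt2\,m^{3/2}\Delta$. For every $k\le T$, we conclude that
\[
|z_k-c_k\theta_T|\le1+\|\theta_T-\theta_k\|_k\le1+\Gamma\le12\,m^{3/2}\Delta=48\,\ell\,m^{3/2}\Lambda^2.\qedhere
\]
\end{proof}

\section{Numerical Example}\label{sect: example}
Reference~\cite{CKM} motivates side information with a vehicle whose state is its position and velocity. Let
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad C=[1\ \ 0].
\]
With $\Omega=0$, we have $d=2$ and $c_k=[1\ \ k]$. The misfit of three readings is half the vertical distance from the middle one to the chord through the other two.

Consider first the sliding window of length $n+1=3$. The readings $z_k=2\epsilon k^2$ have misfit at most $\epsilon$ in every window, so they never raise an alarm. For even $T$, the readings at $0$, $T/2$, and $T$ have misfit $\epsilon T^2/4$. At $T=1000$, this is $250{,}000\,\epsilon$.

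Now keep the same memory, but store reading $0$ and the reading at the latest power of two. Put $s_k=(z_k-z_0)/k$. Silence at time $k$, where $2^j<k\le2^{j+1}$, means that $|s_k-s_{2^j}|\le2^{1-j}\epsilon$. Suppose the detector is silent up to $T$, where $2^g<T\le2^{g+1}$. The line through $(0,z_0)$ with slope $s_{2^g}$ misses $z_1$ by at most $4\epsilon$, and it misses each later $z_k$, $k\le T$, by at most
\[
2^{j+1}\Big(2^{1-j}+\sum_{i\ge j}2^{1-i}\Big)\epsilon=12\,\epsilon.
\]
This schedule is $12$-sound. If the side information reveals the initial velocity, then $d=1$ and $c_k=1$, and storing reading $0$ alone is $2$-sound.

\section{Conclusion}\label{sect: conclusion}
Under bounded sensor noise, the soundness guarantee of~\cite{CKM} can be restored, up to a factor that depends only on $d$, by changing which readings the window holds. For schedules fixed in advance, the worst-case factor is at least exponential at the minimal memory $d$, and it is polynomial at memory $\lfloor\gamma d\rfloor$ for any fixed $\gamma>4$.

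Three gaps remain. At memory $d$, the logarithm of the best factor lies between order $d$ and order $d\log d$. The least memory that permits a polynomial factor lies between $d+\Omega(d/\log d)$ and about $4d$. At memory $\lfloor\gamma d\rfloor$, the best exponent of $d$ lies between $1$ and $3/2+12/(\gamma-4)$. Our lower bound does not cover detectors that select readings by their values, use secret randomness, or store filtered statistics instead of readings.

\end{document}
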